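\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Supermodular Functions Can Be Maximized Exactly in Polynomial Time on the Majorization Lattice of Integer Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that every rational-valued supermodular function on the lattice of partitions of $N$ into at most $n$ parts, ordered by majorization, can be maximized exactly with a number of evaluations polynomial in $n$ and $N$. The algorithm is deterministic, works on every interval of the lattice, and runs in time polynomial in $n$, $N$ and the length of the function values. It rests on an analogue of Edmonds' greedy theorem for this lattice, which in general is neither modular nor semidistributive. As a consequence, every $1$-Lipschitz supermodular function on the majorization lattice of all $n$-dimensional probability distributions, given by an oracle, can be maximized deterministically within $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.
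\end{abstract}

\section{Introduction}

Majorization compares two vectors by how concentrated they are, and it is used for this purpose in economics, information theory and quantum theory \cite{MO}. It makes the sorted probability vectors of length $n$ a lattice. It does the same for the sorted empirical distributions of $N$ samples, that is, for the partitions of the integer $N$, where it is also called the dominance order \cite{Br}.

Many measures of uncertainty are supermodular on the majorization lattice. This was shown for the Shannon entropy by Cicalese and Vaccaro \cite{cv}, and for the Tsallis entropies and the R\'enyi entropies of order at least one by Yadav and Shkel \cite{ys}. St\'evins \textit{et al.}\ \cite{st} derived these inequalities from an underlying majorization relation. Bruno and Vaccaro \cite{bv} proved supermodularity of the Sharma-Mittal entropy $S_{\alpha,\beta}$ for $\alpha>0$ and $\beta\le\alpha$. A principal application of such results has been the construction of metrics \cite{hkd}.

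On the lattice of subsets of a finite set, supermodularity also has an algorithmic meaning. Building on the greedy theorem of Edmonds \cite{Ed}, Gr\"otschel, Lov\'asz and Schrijver \cite{GLS} showed that a supermodular set function, known only through its values, can be maximized in polynomial time. Since supermodular functions form a cone, one algorithm handles any sum of them. The two-parameter family of \cite{bv} leads one to ask whether the same is true on the majorization lattice. A single entropy is maximized at the bottom of the lattice, but its sum with a supermodular reward for concentration need be neither monotone nor concave.

The published extensions of the theorem of \cite{GLS} do not answer this question. They cover distributive lattices \cite{Sch}, products of real intervals \cite{Ba}, powers of a fixed lattice from a class containing the pentagon \cite{KL}, products of diamonds \cite{Ku,Fu} and, recently, modular lattices \cite{mod}. The lattice of all partitions of $N$ has $e^{\Theta(\sqrt N)}$ elements and is not given as a product of small lattices. In general, its maximal chains do not even have a common length.

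In this paper, we show that the answer is positive. Specifically, any rational-valued supermodular function on any interval of the lattice of partitions of $N$ into at most $n$ parts can be maximized exactly, with a number of evaluations polynomial in $n$ and $N$ (Theorem~\ref{thm:main}). No monotonicity, convexity or regularity is assumed. Boolean lattices occur as intervals, so the result for set functions is a special case. The main step is a greedy theorem for the lattice (Theorem~\ref{thm:greedy}), which also extends the supermodular inequality from two partitions to any number of them (Corollary~\ref{cor:order}). We then deduce a deterministic approximation algorithm for Lipschitz supermodular functions of real probability vectors (Theorem~\ref{thm:real}).

The general plan, in which a chain supplies a cutting plane, is that of \cite{Ed,Lo,GLS}. The new part is the construction of the chain and of the plane. We lower a Lorenz curve one face at a time, let each move spread to the adjacent faces that it weakens, and order the resulting cascade by a priority rule. This rule allows two different telescoping inequalities to be mixed in a separate proportion at every step.

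\section{Preliminaries}

Let $\cP_n$ be the set of probability vectors $\bp=(p_1,\dots,p_n)$ with $p_1\ge\dots\ge p_n$. One vector is majorized by another if each of its partial sums is at most the corresponding partial sum of the other. In terms of partial sums, the meet in $\cP_n$ is the pointwise minimum, and the join is the least concave majorant of the pointwise maximum \cite{cv,hkd}.

We identify a partition $\lambda_1\ge\dots\ge\lambda_n\ge0$ of $N$ with its sequence of partial sums $x_k=\lambda_1+\dots+\lambda_k$.

\begin{definition}
$\cD_{n,N}$ is the set of non-decreasing integer sequences $x=(x_0,\dots,x_n)$ with $x_0=0$, $x_n=N$ and
\[
\Delta_k(x)=2x_k-x_{k-1}-x_{k+1}\ge0\qquad(0<k<n),
\]
ordered pointwise.
\end{definition}

This set has a greatest element and is closed under pointwise minima. It is therefore a lattice, in which $x\vee y$ is the least \emph{integer} concave sequence above $x$ and $y$. This join can be larger than the real one. For instance, the join of the partitions $(3,1,1,1)$ and $(2,2,2,0)$ is $(3,2,1,0)$, whereas the real join is $(3,\frac32,\frac32,0)$.

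Throughout, $\cL=[a,b]=\{x\in\cD_{n,N}:a\le x\le b\}$ is an interval with $a<b$, possibly the whole lattice. We say that $z$ \emph{covers} $z'$ if $z>z'$ and no element lies strictly between them. The indicator of a set $I$ of positions is written $\one_I$.

\begin{definition}
A function $f$ on a lattice is supermodular if, for all $x$ and $y$,
\[
f(x)+f(y)\le f(x\wedge y)+f(x\vee y).
\]
\end{definition}

Functions are given by an oracle that returns their value at a requested point.

\subsection{Faces and segments}

The \emph{corners} of $v\in\cL$ are the positions $0$, $n$, and those $k$ with $\Delta_k(v)>0$. For $\sigma\in\Z$, let
\[
h_\sigma(v)=\max_{0\le k\le n}(v_k-\sigma k),\qquad
J_\sigma(v)=\{k: v_k-\sigma k=h_\sigma(v)\}.
\]
The sets $J_\sigma(v)$ are the \emph{faces} of $v$. A face $J$ is \emph{free} if $v_k>a_k$ for all $k\in J$. In particular, a free face contains neither $0$ nor $n$. We use the following facts.

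\begin{itemize}
\item[(F1)] A face is a single corner or the interval between two consecutive corners. For $0<k<n$, the set $\{k\}$ is a face if and only if $\Delta_k(v)\ge2$.

\item[(F2)] The \emph{lowered line} $\ell(k)=\sigma k+h_\sigma(v)-1$ equals $v-1$ on $J_\sigma(v)$ and is at least $v$ elsewhere. If $J_\sigma(v)=[i,j]$ with $i<j<n$ and $\Delta_j(v)=1$, then $\ell(j+1)=v_{j+1}$. The symmetric statement holds at the left end.

\item[(F3)] Every $v\ne a$ has a free face.
\end{itemize}

The first two follow at once from the fact that the slopes of $v$ are non-increasing integers. For (F3), take $k$ with $v_k>a_k$ and put $\sigma=a_k-a_{k-1}$. Then $h_\sigma(a)=a_k-\sigma k<h_\sigma(v)$, so $v>a$ on $J_\sigma(v)$.

\begin{definition}
A \emph{segment} is a pair $(J,s)$, where $J\subseteq\{1,\dots,n-1\}$ is a non-empty interval and $s:J\to\{0,\dots,N\}$ is affine. An element $x$ \emph{reaches} $(J,s)$ if $x_k\ge s(k)$ for some $k\in J$.
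\end{definition}

Let $\cS$ be the set of segments, so that $|\cS|\le n^2(N+1)^2$. If $v$ is affine on $J$, we write $v|J$ for the corresponding segment. We encode $x\in\cL$ by the vector $\chi_x\in\{0,1\}^{\cS}$ that indicates the segments reached by $x$. Every $\chi_x$ belongs to the polytope $Q$ of those $\rho\in[0,1]^{\cS}$ for which
\begin{equation}\label{eq:Q}
\rho(J,s)\le\rho(J',s')\qquad\text{whenever } J\subseteq J' \text{ and } s'\le s\text{ on }J.
\end{equation}
It helps to think of $\rho(J,s)$ as the probability that a random element of $\cL$ reaches $(J,s)$, although the construction uses only \eqref{eq:Q}.

\subsection{Entropies}

For $\alpha>0$ and real $\beta$, the Tsallis and Sharma-Mittal entropies are
\[
T_\alpha(\bp)=\sum_{i=1}^n\frac{p_i^\alpha-p_i}{1-\alpha},\qquad
S_{\alpha,\beta}(\bp)=\frac{\bigl(1+(1-\alpha)T_\alpha(\bp)\bigr)^{\frac{1-\beta}{1-\alpha}}-1}{1-\beta},
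\]
extended by continuity to $\alpha=1$ and $\beta=1$. The entropy of a partition $\lambda$ of $N$ is that of $\lambda/N$.

\section{A greedy theorem on the majorization lattice}

For set functions, Edmonds' greedy algorithm sorts the coordinates of a point $\rho$ of the cube. The resulting chain gives an affine upper bound on $f$ whose value at $\rho$ is an average of values of $f$ on the chain. In this section, we obtain the same conclusion for $\cL$ and $\rho\in Q$.

We begin with a lattice version of Edmonds' telescoping argument (compare \cite[Lemma 4.2]{Ku} for diamonds).

\begin{lemma}\label{lemma:block}
Let $f$ be supermodular, and let $z_s>z_{s+1}>\dots>z_e$ be a chain in which each element covers the next. Then, for every $x$,
\[
f(x\wedge z_s)-f(x\wedge z_e)\le\sum_{r=s+1}^{e}\epsilon_r\bigl(f(z_{r-1})-f(z_r)\bigr),
\]
where $\epsilon_r=1$ if $(x\wedge z_s)\vee z_r\ge z_{r-1}$, and $\epsilon_r=0$ otherwise.
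\end{lemma}

\begin{proof}
Let $y=x\wedge z_s$ and $A_r=f(y\vee z_r)-f(z_r)$, so that $A_s=0$. Supermodularity for the pair $y,z_e$ gives $f(y)-f(x\wedge z_e)\le A_e$. For the pair $y\vee z_r,\,z_{r-1}$ it gives
\[
A_r-A_{r-1}\le f\bigl((y\vee z_r)\wedge z_{r-1}\bigr)-f(z_r).
\]
The element $(y\vee z_r)\wedge z_{r-1}$ lies between $z_r$ and $z_{r-1}$. It equals $z_{r-1}$ if $\epsilon_r=1$, and $z_r$ otherwise. Summing over $r$ proves the lemma.
\end{proof}

Fix $\rho\in Q$. The \emph{strength} of $v\ne a$ is
\[
t(v)=\min\{\rho(v|J): J\text{ is a free face of }v\},
\]
and we set $t(a)=1$. Our chain descends from $b$ to $a$ in rounds. A round that starts at $v\neq a$ is defined as follows, where $t=t(v)$ and all faces are faces of $v$.

\begin{enumerate}
\item Among the free faces $J$ with $\rho(v|J)=t$, let $J_1$ be one with the fewest points. Put $I_0=\emptyset$, $I_1=B_1=J_1$ and $\theta_1=0$.

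\item Suppose that $I_{r-1}$ has been defined, with $r\ge2$. A free face $J$ is \emph{eligible} if $B=J\setminus I_{r-1}$ is non-empty and $\rho(v|B)<t$. Its \emph{priority} is
\begin{equation}\label{eq:priority}
\theta=\frac{t-\rho(v|B)}{\rho(v|J)-\rho(v|B)}\in(0,1].
\end{equation}
Let $J_r$ be an eligible face of largest priority $\theta_r$. Put $B_r=J_r\setminus I_{r-1}$ and $I_r=I_{r-1}\cup J_r$.

\item Repeat the second instruction until no face is eligible. If $m$ faces have been chosen, put $z_r=v-\one_{I_r}$ for $0\le r\le m$. The round ends at $v'=z_m$.
\end{enumerate}

Ties are broken by a fixed rule. To see that the round is well defined, assume inductively that $I_{r-1}$ is an interval whose ends are corners. By (F1), a face not contained in $I_{r-1}$ is disjoint from it or meets it in one common endpoint. Hence $v|B$ is a segment. An eligible face must meet $I_{r-1}$, because $\rho(v|J)\ge t$. Thus $I_r$ is again an interval whose ends are corners.

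For $r\ge2$, it follows that $B_r$ is $J_r$ with one endpoint removed. We call the other endpoint the \emph{outer end} of $J_r$.

\begin{lemma}\label{lemma:round}
In a round, the following hold.
\begin{enumerate}
\item[(i)] Each $z_r$ belongs to $\cL$.
\item[(ii)] For $r\ge2$, the sequence $z_r$ agrees with the lowered line $\ell_r$ of $J_r$ on $J_r$ and at the position just beyond its outer end.
\item[(iii)] For $1\le r\le m$, the element $z_{r-1}$ covers $z_r$.
\item[(iv)] $t(v')\ge t(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (F2), $z_r=\min(z_{r-1},\ell_r)$, where $\ell_r$ is a lowered line of $J_r$. So $z_r$ is concave and integer. Since only free faces are used, $a\le z_r\le b$. A concave sequence that is at most $N$ and ends at $N$ is non-decreasing, so $z_r\in\cL$.

(ii) By symmetry, let $J_r=[i,j]$ have outer end $j$. If $\Delta_j(v)\ge2$, then $\{j\}$ is a free face, and \eqref{eq:Q} gives $\rho(v|B_r)\ge\rho(v|\{j\})\ge t$. This contradicts eligibility. Hence $\Delta_j(v)=1$. Since $j+1\notin I_r$, (F2) shows that $z_r=\ell_r$ on $[i,j+1]$.

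(iii) The claim is clear if $B_r$ is a single point. Otherwise, we first note that $z_r$ is affine on $B_r$ together with its two neighboring positions. For $r\ge2$, this is (ii). For $r=1$, neither endpoint of $J_1$ is itself a face, by \eqref{eq:Q} and the choice of $J_1$. So $\Delta_k(v)=1$ at both endpoints, and (F2) applies on both sides.

Now let $z_r<c\le z_{r-1}$. On this enlarged interval, $c-z_r$ is concave, non-negative and not identically zero. It is therefore positive on all of $B_r$, and integrality gives $c=z_{r-1}$.

(iv) We may assume $v'\ne a$. Let $J'=J_\sigma(v')$ be a free face of $v'$, and let $J=J_\sigma(v)$.

\noindent\textit{Case:} $J\subseteq I_m$. Then $J$ is free for $v$, $h_\sigma(v')=h_\sigma(v)-1$, and $J'\supseteq J$. By \eqref{eq:Q}, $\rho(v'|J')\ge\rho(v|J)\ge t$.

\noindent\textit{Case:} $J\not\subseteq I_m$. Then $J'=J\setminus I_m$, and $v'=v$ on $J'$. Since $v>a$ on both $J'$ and $I_m$, the face $J$ is free for $v$. It is not eligible at the end of the round, so $\rho(v'|J')\ge t$.
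\end{proof}

To step $r$ of the round we attach the linear form on $\R^{\cS}$ given by
\[
\psi_r(y)=\theta_r\,y(v|J_r)+(1-\theta_r)\,y(v|B_r).
\]
By \eqref{eq:priority} and the choice of $J_1$,
\begin{equation}\label{eq:equal}
\psi_r(\rho)=t(v)\qquad(1\le r\le m).
\end{equation}
The next lemma is the only place where the order of priorities is used.

\begin{lemma}\label{lemma:key}
For every supermodular $f:\cL\to\R$ and every $x\in\cL$,
\[
f(x\wedge v)-f(x\wedge v')\le\sum_{r=1}^m\psi_r(\chi_x)\bigl(f(z_{r-1})-f(z_r)\bigr).
\]
\end{lemma}

\begin{proof}
Fix $U\in[0,1)$. Divide the steps $1,\dots,m$ into consecutive blocks, starting a new block at step $r$ exactly when $\theta_r\le U$. Step $1$ always starts a block. Applying Lemma~\ref{lemma:block} to each block and adding, we obtain
\begin{equation}\label{eq:blocks}
f(x\wedge v)-f(x\wedge v')\le\sum_{r=1}^m\epsilon_r\bigl(f(z_{r-1})-f(z_r)\bigr).
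\end{equation}
Here, if the block containing $r$ starts at step $s+1$ and $y=x\wedge z_s$, then $\epsilon_r$ indicates whether $y\vee z_r\ge z_{r-1}$. We claim that
\begin{equation}\label{eq:eps}
\epsilon_r=\begin{cases}\chi_x(v|B_r),&\text{if }\theta_r\le U,\\ \chi_x(v|J_r),&\text{if }\theta_r>U.\end{cases}
\end{equation}
Integrating \eqref{eq:blocks} over $U$ then proves the lemma.

\smallskip
\noindent\textit{Case:} $\theta_r\le U$. Here $y=x\wedge z_{r-1}$. Since $z_{r-1}$ covers $z_r$, we have $\epsilon_r=1$ if and only if $y\not\le z_r$. This happens exactly when $x_k\ge v_k$ for some $k\in B_r$.

\smallskip
\noindent\textit{Case:} $\theta_r>U$. Here $r\ge2$. Let $q<r$ be the first index for which $I_q$ meets $J_r$. As $J_r\cap I_{r-1}$ is a single point, we have $J_r\setminus I_{q'}=B_r$ for all $q\le q'<r$. Thus $J_r$ was eligible, with priority $\theta_r$, at each of the steps $q+1,\dots,r$. The faces chosen at these steps have priority at least $\theta_r>U$, so none of these steps starts a block. Hence $s+1\le q$. It follows that $I_s\cap J_r=\emptyset$, that is,
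\begin{equation}\label{eq:intact}
z_s=v\quad\text{on }J_r.
\end{equation}

Suppose that $x$ does not reach $v|J_r$. Then both $y$ and $z_r$ lie below $\min(v,\ell_r)=v-\one_{J_r}$, which belongs to $\cL$. Their join lies below it as well. The element $z_{r-1}$ does not, because it equals $v$ on $B_r$. So $\epsilon_r=0$.

Suppose that $x$ reaches $v|J_r$. By symmetry, let $J_r=[i,j]$ have outer end $j$, and put $c=y\vee z_r$. By \eqref{eq:intact}, the concave sequence $c-\ell_r$ is positive at some point of $[i,j]$. By Lemma~\ref{lemma:round}(ii), it is non-negative at $j+1$. It is therefore positive at $j$. Since $j\in B_r$, both $c$ and $z_{r-1}$ exceed $z_r$ at $j$. Thus $c\wedge z_{r-1}>z_r$, and the covering property gives $c\ge z_{r-1}$. So $\epsilon_r=1$, which proves \eqref{eq:eps}.
\end{proof}

We can now state the greedy theorem.

\begin{theorem}\label{thm:greedy}
For every $\rho\in Q$ there are a chain $b=z_0>z_1>\dots>z_R=a$, with $R\le nN$, and linear forms $\psi_1,\dots,\psi_R$ on $\R^{\cS}$, each a convex combination of at most two coordinates, with the following property. For every supermodular $f:\cL\to\R$, the affine function
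\[
W_\rho(y)=f(a)+\sum_{r=1}^R\psi_r(y)\bigl(f(z_{r-1})-f(z_r)\bigr)
\]
satisfies:
\begin{enumerate}
\item[(i)] $f(x)\le W_\rho(\chi_x)$ for all $x\in\cL$;
\item[(ii)] $W_\rho(\rho)$ is a convex combination of $f(z_0),\dots,f(z_R)$, with weights that do not depend on $f$.
\end{enumerate}
For rational $\rho$, the chain and the forms can be computed in time polynomial in $n$, $N$ and the length of $\rho$, without evaluating $f$.
\end{theorem}

\begin{proof}
Start at $b$, perform rounds until $a$ is reached, and number all the steps consecutively. Each step lowers the sum of the coordinates, so $R\le nN$, and the running time is polynomial.

Adding Lemma~\ref{lemma:key} over the rounds gives (i), since $x\wedge b=x$ and $x\wedge a=a$. By \eqref{eq:equal} and Lemma~\ref{lemma:round}(iv), the numbers $t_r=\psi_r(\rho)$ satisfy $0\le t_1\le\dots\le t_R\le1$. With $t_0=0$ and $t_{R+1}=1$, summation by parts gives
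\begin{equation}\label{eq:average}
W_\rho(\rho)=\sum_{r=0}^R(t_{r+1}-t_r)f(z_r),
\end{equation}
which is (ii).
\end{proof}

On a Boolean lattice, the sum of a supermodular function over $M$ sets does not decrease when the $j$th set is replaced by the set of points that belong to at least $j$ of them. Theorem~\ref{thm:greedy} provides the corresponding inequality for majorization. We say that $x$ reaches a face $J$ of $c$ if $x_k\ge c_k$ for some $k\in J$.

\begin{corollary}\label{cor:order}
Let $x^1,\dots,x^M\in\cL$. For $1\le j\le M$, there is a greatest element $c^j\in\cL$ each of whose faces is reached by at least $j$ of the $x^i$. These elements satisfy $c^1\ge\dots\ge c^M$ and, for every supermodular $f$,
\[
\sum_{i=1}^Mf(x^i)\le\sum_{j=1}^Mf(c^j).
\]
\end{corollary}

\begin{proof}
Take $\rho=\frac1M\sum_i\chi_{x^i}$. A face that is not free is reached by every element of $\cL$, so the condition on $c$ says that $t(c)\ge j/M$. Among the starting points of the rounds, followed by $a$, let $c^j$ be the first with strength at least $j/M$.

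Let $t(c)\ge j/M$. Consider a step $r$ of a round that starts at some $v$ with $t(v)<j/M$, and assume $c\le z_{r-1}$. If $c\not\le z_r$, then $c$ equals $v$ somewhere on $B_r$. The face $J$ of $c$ with the slope of $J_r$ is then contained in $B_r$, and $c=v$ on $J$. This face is free, and $\rho(c|J)\le\rho(v|B_r)\le t(v)<j/M$, a contradiction. By induction $c\le c^j$, so $c^j$ is the greatest element required.

Finally, all strengths are multiples of $1/M$, so \eqref{eq:average} reads $W_\rho(\rho)=\frac1M\sum_jf(c^j)$. Averaging Theorem~\ref{thm:greedy}(i) over the $x^i$ gives the inequality.
\end{proof}

\section{Maximization of supermodular functions on the majorization lattice}

In this section, we turn Theorem~\ref{thm:greedy} into an algorithm by a standard cutting-plane argument. We use two published results.

\begin{itemize}
\item[(E)] There is a deterministic oracle-polynomial algorithm which, given a bound on the facet complexity of a polyhedron $P\subseteq\R^D$ and a strong separation oracle for $P$, finds a point of $P$ or asserts that $P$ is empty \cite[Theorem 6.4.1]{GLS}. Convex hulls of subsets of $\{0,1\}^D$ have facet complexity polynomial in $D$ \cite[Lemma 6.2.4]{GLS}. For them the running time is polynomial in $D$, provided that the length of each answer is bounded by a fixed polynomial in the length of the query.

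\item[(FT)] Given $w\in\mathbb{Q}^D$ and a positive integer $M$, one can find in polynomial time $\bar w\in\Z^D$ such that $\|\bar w\|_\infty\le2^{4D^3}M^{D(D+2)}$, and $w\cdot u$ and $\bar w\cdot u$ have the same sign for all $u\in\Z^D$ with $\|u\|_1<M$ \cite{FT}.
\end{itemize}

\begin{lemma}\label{lemma:cut}
Suppose that a procedure returns a rational affine function $V_\rho$ on $\R^{\cS}$ for each rational $\rho\in Q$. One can find points $\rho^1,\dots,\rho^T\in Q$ such that every $x\in\cL$ satisfies
\begin{equation}\label{eq:cut}
V_{\rho^i}(\chi_x)\le V_{\rho^i}(\rho^i)\qquad\text{for some }i.
\end{equation}
The procedure is called only at these points. Their number and lengths are polynomial in $n$ and $N$. The remaining work is polynomial in $n$, $N$ and the lengths of the $V_{\rho^i}$.
\end{lemma}

\begin{proof}
Run (E) with $D=|\cS|$, answering its queries as follows. If the query $\rho$ is outside $Q$, return a violated defining inequality of $Q$. If $\rho\in Q$, record it and let $w$ be the linear part of $V_\rho$. If $w=0$, then \eqref{eq:cut} holds and we stop. Otherwise, let $q$ be the least common denominator of $\rho$, apply (FT) with $M=qD+1$, and return $-\bar w$ as the separating vector. The length of this answer is polynomial in that of $\rho$. For $y\in\{0,1\}^D$, we have $\bar w\cdot y>\bar w\cdot\rho$ if and only if $V_\rho(y)>V_\rho(\rho)$.

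These answers are valid for the empty polyhedron. Hence the run ends after polynomially many steps and asserts emptiness.

Let $P$ be the convex hull of the vectors $\chi_x$ for which \eqref{eq:cut} fails for the recorded points. Every answer given strictly separates its query from $P$. The same run is therefore a run of (E) with a correct oracle for $P$, and so $P$ is empty.
\end{proof}

The following is the main result of the paper.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm which, given an interval $\cL=[a,b]$ of $\cD_{n,N}$ and an oracle for a supermodular function $f:\cL\to\mathbb{Q}$, returns a maximizer of $f$. The number of oracle calls is bounded by a polynomial in $n$ and $N$ alone. The running time is polynomial in $n$, $N$ and the length of the oracle's answers.

If $f$ is real-valued and supermodular, and the oracle returns rational values with error at most $\xi$, then the same algorithm returns $z$ with $f(z)\ge\max f-(2nN+2)\xi$.
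\end{theorem}

\begin{proof}
It suffices to prove the second statement, allowing $\xi=0$. Let $\tilde f$ denote the values returned by the oracle, which we store. For $\rho\in Q$, compute the chain of Theorem~\ref{thm:greedy}, query its elements, and let $V_\rho$ be $W_\rho$ with $\tilde f$ in place of $f$. Apply Lemma~\ref{lemma:cut}, and return the queried element $z$ with the largest value of $\tilde f$.

Let $x$ maximize $f$, and let $\rho=\rho^i$ satisfy \eqref{eq:cut}. On $[0,1]^{\cS}$ we have $|V_\rho-W_\rho|\le(2nN+1)\xi$. Moreover, the identity \eqref{eq:average} holds for $\tilde f$ as well, so $V_\rho(\rho)\le\tilde f(z)\le f(z)+\xi$. Therefore
\[
f(x)\le W_\rho(\chi_x)\le V_\rho(\chi_x)+(2nN+1)\xi\le V_\rho(\rho)+(2nN+1)\xi\le f(z)+(2nN+2)\xi.\qedhere
\]
\end{proof}

Since $\cD_{n,N}$ has its own join, the theorem of \cite{bv} does not apply to it directly. The next result shows that it remains valid there. The first half of the proof is an integer version of the known argument for sums of concave functions \cite{cv,st}, and the second half is the composition argument of \cite{bv}.

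\begin{corollary}\label{cor:sm}
Let $g:\Z^{n+1}\to\R$ be non-decreasing and supermodular for the coordinatewise order. For finitely many $j$, let $w_j\ge0$, $\alpha_j>0$ and $\beta_j\le\alpha_j$. Then
\[
f(x)=g(x)+\sum_jw_jS_{\alpha_j,\beta_j}(x)
\]
is supermodular on $\cD_{n,N}$, so Theorem~\ref{thm:main} applies to it on every interval.
\end{corollary}

\begin{proof}
The term $g$ is supermodular because $x\vee y\ge\max(x,y)$.

Let $\phi$ be concave, and put $\Phi(c)=\sum_k\phi(c_k-c_{k-1})$ for any non-decreasing integer sequence $c$ from $0$ to $N$. At each position, the increments of $\min(x,y)$ and $\max(x,y)$ lie between those of $x$ and $y$ and have the same sum. Hence $\Phi(x)+\Phi(y)\le\Phi(x\wedge y)+\Phi(c)$, where $c=\max(x,y)$.

As long as $\Delta_k(c)<0$ for some $k$, raise $c_k$ by one. This moves a unit from a larger increment to a smaller one, so $\Phi(c)$ does not decrease. It also preserves $c\le x\vee y$, since before the move $(x\vee y)_k\ge(c_{k-1}+c_{k+1})/2>c_k$. The process thus ends at $x\vee y$, and $\Phi$ is supermodular. In particular, so is $T_\alpha$.

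Finally, $S_{\alpha,\beta}=h(T_\alpha)$, where $h'(s)=(1+(1-\alpha)s)^{(\alpha-\beta)/(1-\alpha)}$, or $h'(s)=e^{(1-\beta)s}$ if $\alpha=1$. For $\beta\le\alpha$, the function $h$ is increasing and convex. Supermodularity and Schur-concavity of $T_\alpha$ give
\[
T_\alpha(x\wedge y)-T_\alpha(x)\ge T_\alpha(y)-T_\alpha(x\vee y)\ge0,\qquad T_\alpha(x)\ge T_\alpha(x\vee y).
\]
Hence $S_{\alpha,\beta}(x\wedge y)-S_{\alpha,\beta}(x)\ge S_{\alpha,\beta}(y)-S_{\alpha,\beta}(x\vee y)$.
\end{proof}

\section{Maximization on the lattice of all probability distributions}

In this section, we pass from partitions to $\cP_n$. We identify $\cP_n$ with the simplex $X\subset\R^{n-1}$ of partial sums $(x_1,\dots,x_{n-1})$, with the conventions $x_0=0$ and $x_n=1$. Lipschitz conditions refer to the norm $\|\cdot\|_\infty$ on $X$.

Restricting a function to a grid need not preserve supermodularity, because the two joins differ. We first regularize the function. It turns out that averaging over just two directions bounds all its second derivatives.

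Fix $0<\eta<1$, and let $\omega=\eta/n^2$, $\one=(1,\dots,1)$ and $\kappa=(1,2,\dots,n-1)$. For $s=(s_1,s_2)\in[0,\omega]^2$, define
\[
A_sx=(1-\eta)x+\frac{\eta}{n}\kappa+s_1\one+s_2\kappa .
\]
This is the mixture, with weights $1-\eta$ and $\eta$, of $x$ and the sorted distribution
\[
\Bigl(\frac1n+\frac{s_1+s_2}{\eta},\ \frac1n+\frac{s_2}{\eta},\ \dots,\ \frac1n+\frac{s_2}{\eta},\ \frac1n-\frac{s_1+(n-1)s_2}{\eta}\Bigr).
\]
Thus $A_s$ maps $X$ into itself and moves each point by at most $\eta$.

The map $A_s$ clearly preserves meets. It also preserves joins. Indeed, the line $k\mapsto k\max(x_1,y_1)$ lies above $x$ and $y$, so $x\vee y$ agrees with $\max(x,y)$ at $k=1$. The same holds at $k=n-1$, by using a line through $(n,1)$. Hence $x\vee y$ is the least concave majorant of $\max(x,y)$ on $\{1,\dots,n-1\}$. This operation commutes with positive scaling and with adding an affine sequence.

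\begin{lemma}\label{lemma:smooth}
Let $F:X\to\R$ be supermodular and $1$-Lipschitz, and let $G(x)$ be the average of $F(A_sx)$ over $s\in[0,\omega]^2$. Then $G$ is supermodular, $|G-F|\le\eta$, and:
\begin{enumerate}
\item[(i)] $G$ is continuously differentiable on $X$, with $\|\nabla G(x)-\nabla G(y)\|_1\le K\|x-y\|_\infty$ for $K=18n^4/\eta$;
\item[(ii)] if $2\le k\le n-2$ and $\Delta_k(x)=0$, then $\partial_kG(x)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims follow from the properties of $A_s$.

(i) Near an interior point of $X$, both lattice operations are coordinatewise. Therefore a mollification $F^\tau$ of $F$, defined away from the boundary, has non-negative mixed second derivatives. It also satisfies $\|\nabla F^\tau\|_1\le1$. Let $G^\tau$ be the corresponding average. For small $\tau$, it is defined on any given compact subset of the interior of $X$.

Let $H$ be the Hessian of $G^\tau$ at a point. Then $H_{kl}\ge0$ for $k\ne l$. The vectors $H\one$ and $H\kappa$ are $(1-\eta)^2$ times the averages of the derivatives of $\nabla F^\tau(A_sx)$ with respect to $s_1$ and $s_2$. Integrating these derivatives gives $\|H\one\|_1\le 2/\omega$ and $\|H\kappa\|_1\le2/\omega$. Consequently,
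\[
\sum_{k\ne l}H_{kl}\le\sum_{k,l}(k-l)^2H_{kl}=2\sum_kk^2(H\one)_k-2\sum_kk(H\kappa)_k\le\frac{8n^2}{\omega}.
\]
Since $H_{kk}=(H\one)_k-\sum_{l\ne k}H_{kl}$, we get $\sum_{k,l}|H_{kl}|\le18n^2/\omega=K$. Letting $\tau\to0$, the Arzel\`a-Ascoli theorem gives (i) in the interior. The Lipschitz gradient then extends to the boundary.

(ii) By continuity, we may take $x$ in the relative interior of the facet $\Delta_k=0$. Let $e_i$ denote the unit vectors. For small $h>0$, the points $x+h(2e_{k-1}+e_k)$ and $x+h(e_k+2e_{k+1})$ lie in $X$. Their meet is $x+he_k$ and their join is $x+2h(e_{k-1}+e_k+e_{k+1})$. Supermodularity gives $h\,\partial_kG(x)+o(h)\ge0$.
\end{proof}

\begin{lemma}\label{lemma:grid}
Let $G_N(x)=G(x)+\frac{Kn^2}{N}\sum_{k=1}^{n-1}x_k$. Then $x\mapsto G_N(x/N)$ is supermodular on $\cD_{n,N}$.
\end{lemma}

\begin{proof}
The function $G_N$ is supermodular on $X$, and the meets of the two lattices agree. For $x,y\in\cD_{n,N}$, let $c$ be the least real concave majorant of $\max(x,y)$, and let $d\ge c$ be the integer join. It suffices to show that $G_N(d/N)\ge G_N(c/N)$.

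Let $E=\{k:d_k>c_k\}$. The lines $k\max(x_1,y_1)$ and $N-(n-k)(N-\max(x_{n-1},y_{n-1}))$ are integer-valued and lie above $x$ and $y$, hence above $d$. Thus $E\subseteq[2,n-2]$. For $k\in E$ we have $\Delta_k(d)\le1$, since otherwise $d-\one_{\{k\}}$ would be a smaller integer upper bound.

The sequence $d_k-c_k-k(n-k)/2$ is therefore convex at the points of $E$ and non-positive elsewhere. Hence it is non-positive everywhere, and $\|d-c\|_\infty\le n^2/8$.

Fix $k\in E$. Lowering $d_k$ by $\Delta_k(d)/2\le1/2$ gives a concave sequence with $\Delta_k=0$. So every point of the line segment from $c/N$ to $d/N$ is within $n^2/N$ of the facet $\Delta_k=0$. By Lemma~\ref{lemma:smooth}, $\partial_kG_N\ge0$ on this line segment. Along it, only the coordinates in $E$ change, and they increase.
\end{proof}

\begin{theorem}\label{thm:real}
Let $F$ be a $1$-Lipschitz supermodular function on $\cP_n$, given by an oracle that evaluates it at rational points to any requested accuracy. For $0<\varepsilon<1$, a deterministic algorithm finds $\bp\in\cP_n$ with $F(\bp)\ge\max F-\varepsilon$, in time polynomial in $n$ and $1/\varepsilon$.
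\end{theorem}

\begin{proof}
After subtracting a constant, we may assume that $|F|\le2$. Take $\eta=1/\lceil6/\varepsilon\rceil$ and $N=\lceil Kn^3/\eta\rceil$, so that $|G_N-F|\le2\eta$.

The function $G$ is a two-dimensional average of a Lipschitz integrand. A Riemann sum with polynomially many terms therefore evaluates $G_N$ with error at most $\xi=\eta/(2nN+2)$. By Lemma~\ref{lemma:grid} and Theorem~\ref{thm:main}, we can find $z\in\cD_{n,N}$ that maximizes $G_N(\cdot/N)$ within $\eta$. It maximizes $F(\cdot/N)$ within $5\eta$.

Every point of $X$ is within $n/N\le\eta$ of $\cD_{n,N}/N$. To see this, round each $Np_i$ down and add one to as many leading entries as are needed to restore the sum. Hence $F(z/N)\ge\max F-6\eta\ge\max F-\varepsilon$.
\end{proof}

\section{The behavior of the algorithm on two examples}

We close with two examples, which explain the form of the construction and of the complexity bound. Here partitions are written by listing their parts.

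\subsection{Example 1: the plain greedy rule fails}

In $\cD_{4,7}$, the interval from $3211$ to $421$ is a pentagon, with maximal chains
\[
421>331>322>3211\qquad\text{and}\qquad421>4111>3211.
\]
In particular, the lattice is not modular. Let $\rho$ be the mean of $\chi_x$ when $x$ equals $4111$, $331$, $322$, $3211$ with probabilities $0.2$, $0.1$, $0.2$, $0.5$.

The direct analogue of Edmonds' rule would give each step the weight $\rho(v|B_r)$. These weights are $(0.2,0.1,0.3)$ on the first chain and $(0.3,0.2)$ on the second. Neither sequence is non-decreasing, so neither chain makes \eqref{eq:average} a convex combination. Our rule takes the first chain, with $J_2=\{1,2\}$, $B_2=\{2\}$ and $\theta_2=1/2$, and obtains the weights $(0.2,0.2,0.3)$.

For larger $N$, the semidistributive law fails as well. In $\cD_{5,10}$, the partitions $x=4222$, $y=43111$ and $z=3331$ satisfy $x\vee y=x\vee z=4321$, while $x\vee(y\wedge z)=x$.

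\subsection{Example 2: chains and Boolean lattices}

The lattice $\cD_{2,N}$ is a chain with $\lfloor N/2\rfloor+1$ elements. Every function on it is supermodular, so an exact algorithm must in general query every element. Thus the polynomial in $N$ in Theorem~\ref{thm:main} cannot be replaced by a polynomial in $\log N$.

At the other extreme, let $a$ be the sequence of partial sums of the partition $(2n-1,2n-3,\dots,1)$ of $N=n^2$. Since $\Delta_k(a)=2$ for all $k$, the sequence $a+\one_I$ belongs to $\cD_{n,N}$ for every $I\subseteq\{1,\dots,n-1\}$. These elements form an interval isomorphic to the Boolean lattice of rank $n-1$. On this interval, Theorem~\ref{thm:main} is the polynomial-time solvability of submodular set function minimization.

\end{document}
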